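# Storage order and the interleaving threshold of reentrant hetero-associative memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent hetero-associative memory can be stable with few stored patterns, unstable with more, and stable again with still more. We ask whether the second stable phase can be reached without ever making the network unstable. We consider Gaussian pattern pairs in this reentrant regime, with their number proportional to the number $N$ of neurons. We prove that no order of storage succeeds: with high probability, every subset of the pairs whose load lies strictly inside the unstable window has order $N$ unstable modes. The window can nevertheless be crossed if enough pairs are held simultaneously at strengths between zero and one, and we compute the critical number $b_*N$. Above it, an explicit schedule keeps the network uniformly stable. Below it, every schedule, even one designed with knowledge of the patterns, visits a state that amplifies some perturbation by a factor exponential in $N$. If the strengths have $o(N)$ bits of precision, that state is unstable.

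---

Random matrix theory usually describes the stability of a large system once the system is complete [1]. A memory network, however, is built gradually and has to keep operating while it learns. Its stability therefore matters along the whole path from the empty network to the loaded one.

A finding of Tomoto and Teramae [2] makes this distinction important. They related the connectivity of a recurrent hetero-associative memory to the non-Hermitian Wishart ensemble [3–5] and found that stability is reentrant: it is lost at one load and recovered at a higher one. Storing the patterns in a random order thus leads through an unstable window. A learner, however, can choose among $M!$ orders and can also store patterns partially. Similar questions arise for ecological communities that persist but cannot be assembled one species at a time [6], and for interleaved learning in neuroscience [7].

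Existing spectral results do not decide whether this freedom helps. The limiting density [2–4], the real eigenvalues [8] and the numerical range [9] are known for a typical matrix of the ensemble, whereas a learner selects exceptional ones. Large deviation estimates such as that of Ben Arous and Zeitouni [10] control exceptional matrices, but they start from an explicit joint eigenvalue density. Such a density exists for equal storage strengths [5]. We know of none for unequal strengths in the correlated ensemble.

In this study, we derive a stability criterion for arbitrary strengths in $[0,1]$ and show that adapting the strengths to the patterns cannot evade it, in the sense of Theorem 1 below. We then solve the resulting scheduling problem exactly.

Let $U$ and $Y$ be independent $N\times M$ matrices with independent $\mathcal N(0,1/N)$ entries, where $M/N\to\alpha$. The values are the columns $U^{(m)}$, and the keys are $V^{(m)}=k\tau U^{(m)}+\sigma Y^{(m)}$, with $k>0$, $|\tau|<1$ and $\sigma=k\sqrt{1-\tau^2}$. We give the $m$th pair a strength $t_m\in[0,1]$ and set

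$$
J(t)=\sum_{m=1}^M t_m\big(U^{(m)}-V^{(m)}\big)U^{(m)\top},\qquad W(t)=r\mathbb 1+(1-r)J(t), \tag{1}
$$

where $0<r<1$. Perturbations of the network state evolve by $W(t)$, and $t=\mathbf 1=(1,\dots,1)$ is the model of [2]. The network is stable when the spectrum of $J(t)$ lies in the open disk $\mathbb D$ with diameter $(-L,1)$, where $L=(1+r)/(1-r)$. The largest amplification of a perturbation is the *gain* $\Gamma(t)=\sup_{n\ge0}\|W(t)^n\|\in[1,\infty]$.

Put $\kappa=k\tau-1$ and $l=\sqrt{\kappa^2+\sigma^2}$. The spectral edges found in [2] for $aN$ fully stored pairs are

$$
\lambda_\pm(a)=-\kappa(1+a)\pm(l+\kappa^2/l)\sqrt a .
$$

If $\kappa>0$ and $\sigma^4>4\kappa l^2$, the equation $\lambda_+(a)=1$ has two solutions $\alpha_-<\alpha_+$, which bound the unstable window. **Throughout, we assume the reentrant regime**

$$
\kappa>0,\qquad \sigma^4>4\kappa l^2,\qquad \alpha>\alpha_+,\qquad \lambda_-(\alpha)>-L. \tag{2}
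$$

"With high probability" means with probability tending to one as $N\to\infty$.

To state the criterion, let $w\ge1$ be the unique solution of

$$
\frac1w+\frac1N\sum_m\frac{\kappa t_m}{w+\kappa t_m}=1. \tag{3}
$$

Define effective strengths and an effective load by

$$
\theta_m=\frac{(w+\kappa)t_m}{w+\kappa t_m}\in[0,1],\qquad a=\frac1N\sum_m\theta_m. \tag{4}
$$

Equation (3) becomes $(w-1)(w+\kappa)=\kappa aw$, so $w=w(a)$ is an increasing function of $a$ alone. The *stability margin* is

$$
\mu(t)=\frac1N\sum_m\theta_m(1-\theta_m)-\Delta(a),\qquad \Delta(a)=a-\frac{(w(a)+\kappa)^2}{l^2}. \tag{5}
$$

The deficit $\Delta$ is positive exactly on $(\alpha_-,\alpha_+)$. Only partially stored pairs can compensate for it.

**Theorem 1 (stability criterion).** *Assume (2) and fix $\varepsilon>0$. There are $c,C>0$ such that each of the following holds with high probability.*

*(a) Given a deterministic family of at most $N^2$ vectors with $\mu(t)\ge\varepsilon$, every member satisfies $\|W(t)^n\|\le Ce^{-cn}$ for all $n$.*

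*(b) Given a deterministic set $\mathcal T\subset[0,1]$ with at most $e^{cN}$ elements, $J(t)$ has at least $cN$ eigenvalues in $\operatorname{Re}z\ge1+c$ for every $t\in\mathcal T^M$ with $\mu(t)\le-\varepsilon$. The same holds for every $t\in[0,1]^M$ with $\mu(t)\le-\varepsilon$ that has at most $cN$ coordinates in $(0,1)$.*

*(c) Every $t\in[0,1]^M$ with $\mu(t)\le-\varepsilon$ has $\Gamma(t)\ge e^{cN}$.*

Parts (b) and (c) hold simultaneously for all the vectors concerned, so $t$ may depend on the patterns. If $t$ is the indicator of a subset, then $\theta=t$ and $\mu=-\Delta(a)$. Part (b) therefore answers the question about order.

**Theorem 2 (no storage order is stable).** *Assume (2) and fix $\varepsilon>0$. There is $c>0$ such that, with high probability, every subset of between $(\alpha_-+\varepsilon)N$ and $(\alpha_+-\varepsilon)N$ pairs gives a connectivity matrix with at least $cN$ eigenvalues in $\operatorname{Re}z\ge1+c$.*

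The full memory is stable by Theorem 1(a). Yet it can be neither assembled nor dismantled one pair at a time without losing stability.

We now allow interleaving. A *schedule* is a finite sequence in $[0,1]^M$ from $\mathbf 0$ to $\mathbf 1$ in which consecutive vectors differ in one coordinate. It may be arbitrarily long, may depend on the patterns, and may lower strengths as well as raise them. Its *width* is the largest number of coordinates that lie in $(0,1)$ at one time. Define

$$
b_*=\max_{\alpha_-<a<\alpha_+}\frac{h(a)^2}{h(a)-\Delta(a)},\qquad h(a)=\min\{2\Delta(a),\,a,\,\alpha-a\}. \tag{6}
$$

Then $0<b_*<\alpha$. When $\alpha\ge2\alpha_+$, the formula reduces to

$$
b_*=4\max_a\Delta(a)=\frac4{\kappa l^2}\max_{w\ge1}\frac{(w+\kappa)(\sigma^2w-\kappa w^2-l^2)}{w}, \tag{7}
$$

which does not depend on the final load.

**Theorem 3 (interleaving threshold).** *Assume (2) and fix $b>0$.*

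*(i) If $b>b_*$, there are $c,C>0$ and a deterministic schedule of width at most $bN$, with nondecreasing strengths, such that with high probability all its states satisfy $\|W(t)^n\|\le Ce^{-cn}$ for all $n$.*

*(ii) If $b<b_*$, there is $c>0$ such that, with high probability, every schedule of width at most $bN$ visits a state with $\Gamma(t)\ge e^{cN}$. Suppose further that the strengths come from a deterministic set of at most $e^{cN}$ values, or that $b$ is sufficiently small. Then that state has at least $cN$ eigenvalues of $J(t)$ in $\operatorname{Re}z\ge1+c$.*

The optimal schedule uses a scaffold. It first raises a block of $bN$ pairs to $\theta=1/2$. It then stores all the other pairs, keeping the block near $\theta=1/2$, that is, near strength $w/(2w+\kappa)$. It completes the block last. The scaffold works because a pair contributes inhibition in proportion to $\theta$ but destabilizing noise in proportion to $\theta^2$.

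For example, take $k=2$ and $r=0.9$ as in [2], with $\tau=0.7$ and $\alpha=20$. The window is approximately $1.73<a<7.10$. By Theorem 2, a learner that fades in disjoint batches needs a batch spanning the window, about $5.37N$ pairs. Equation (7) gives $b_*\approx2.11$.

In conclusion, the reentrant phase is inaccessible to sequential learning and becomes accessible at an explicit, extensive amount of interleaving. Our results concern Gaussian patterns and linear stability, and do not address retrieval quality. One case remains open. For unrestricted real strengths and widths just below $b_*N$, we prove exponentially large gain but not the presence of an unstable eigenvalue. Any stable schedule there would need order $N$ bits of precision in its strengths.

**References**

[1] R. M. May, Nature **238**, 413 (1972).
[2] A. Tomoto and J. Teramae, arXiv:2505.11948.
[3] E. Kanzieper and N. Singh, J. Math. Phys. **51**, 103510 (2010).
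[4] G. Akemann, S.-S. Byun, and N.-G. Kang, Ann. Henri Poincaré **22**, 1035 (2021).
[5] G. Akemann, M. J. Phillips, and H.-J. Sommers, J. Phys. A **43**, 085211 (2010).
[6] S. L. Pimm, *The Balance of Nature?* (University of Chicago Press, 1991).
[7] J. L. McClelland, B. L. McNaughton, and R. C. O'Reilly, Psychol. Rev. **102**, 419 (1995).
[8] S.-S. Byun and K. Noda, arXiv:2503.14942.
[9] S.-S. Byun and J. Y. Park, arXiv:2602.20469.
[10] G. Ben Arous and O. Zeitouni, ESAIM Probab. Stat. **2**, 123 (1998).
[11] U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).
[12] Y. Ahmadian, F. Fumarola, and K. D. Miller, Phys. Rev. E **91**, 012820 (2015).
[13] J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995).
[14] Y. Han and Z. Song, arXiv:2611.25547.
[15] A. Edelman, E. Kostlan, and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994); A. Edelman, J. Multivariate Anal. **60**, 203 (1997).
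[16] R. Bhatia, L. Elsner, and G. Krause, Linear Algebra Appl. **142**, 195 (1990).
[17] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. **234**, 419 (2023).

---

# SUPPLEMENTAL MATERIALS

Constants $c,C$ do not depend on $N$ or $t$ and may change from line to line. We always take $N$ sufficiently large.

## A. Derivation of the stability margin

This section connects the margin (5) to a resolvent trace, uniformly in the strengths.

### 1. Conditioning on the value patterns

Put $T=\operatorname{diag}(t)$, $H=-\kappa UTU^\top$ and $\Sigma=\sigma^2UT^2U^\top$. Then $J(t)^\top=H-\sigma UTY^\top$. Given $U$, this matrix has the law of

$$
X=H+\Sigma^{1/2}G,
$$

where $G$ is $N\times N$ with independent $\mathcal N(0,1/N)$ entries.

The norms of $U$ and $Y$ tend to $1+\sqrt\alpha$ in probability, and $\kappa(1+\sqrt\alpha)^2<-\lambda_-(\alpha)<L$. We may therefore work on the event $\|U\|,\|Y\|\le K_0$, where $\kappa K_0^2<L$. On it there is a constant $K\ge1$ such that, for all $t$, $\|J(t)\|<K$ and

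$$
-K\le H\le0,\qquad 0\le\Sigma\le K,\qquad H^2\le K\Sigma. \tag{S1}
$$

The last inequality follows from $H^2=\kappa^2UT(U^\top U)TU^\top$.

Write $|z-H|^2=(z-H)(\bar z-H)$ and

$$
\Xi=(z-H)^{-1}\Sigma^{1/2},\qquad Q_t(z)=\frac1N\operatorname{Tr}\Xi\Xi^*=\frac1N\operatorname{Tr}\Sigma|z-H|^{-2}.
$$

The role of $Q=1$ as the typical spectral boundary is known [11,12]. What we need beyond this is control that survives the selection of $t$.

### 2. Uniform evaluation of the trace

Let $S(t)=N^{-1}\sum_m\big(\kappa t_m/(w+\kappa t_m)\big)^2$. Equations (3)–(5) give

$$
S\le\frac{\kappa}{1+\kappa},\qquad S=\frac{\kappa^2}{l^2}-\frac{\kappa^2}{(w+\kappa)^2}\,\mu. \tag{S2}
$$

We have $1\le w\le1+\kappa M/N$. The left side of (3) has $w$-derivative at most $-w^{-2}$ and $t_m$-derivative in $[0,\kappa/N]$. Hence $w$, $a$, $S$ and $\mu$ are Lipschitz for the distance $N^{-1}\|t-t'\|_1$.

**Lemma 1.** *In probability,*

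$$
\sup_{t\in[0,1]^M}\left|Q_t(1)-\frac{\sigma^2}{\kappa^2}\frac{S(t)}{1-S(t)}\right|\to0 .
$$

*Proof.* First take a deterministic sequence of vectors with $N^{-1}\sum_m\delta_{t_m}\to\nu$. By the weighted Marchenko–Pastur theorem [13], for $z>0$ the trace $N^{-1}\operatorname{Tr}(z-H)^{-1}$ converges to the positive solution $g$ of

$$
z=\frac1g-\int\frac{\kappa x}{1+\kappa xg}\,d\nu(x). \tag{S3}
$$

The Sherman–Morrison formula and the variance bound for Gaussian quadratic forms show that $U^{(m)\top}(z-H)^{-1}U^{(m)}-g/(1+\kappa t_mg)\to0$ in $L^2$, uniformly in $m$. Thus

$$
\frac1N\operatorname{Tr}\Sigma(z-H)^{-1}\to\sigma^2\int\frac{x^2g}{1+\kappa xg}\,d\nu(x).
$$

These functions are convex in $z>0$, so their derivatives converge too. Put $S_z=\int\big(\kappa xg/(1+\kappa xg)\big)^2d\nu$. Differentiating (S3) gives $-g'=g^2/(1-S_z)$, and therefore

$$
Q_t(z)\to\frac{\sigma^2}{\kappa^2}\frac{S_z}{1-S_z}. \tag{S4}
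$$

At $z=1$, Eq. (S3) is the limit of (3) with $g=1/w$. By passing to subsequences, we obtain the asserted convergence along every deterministic sequence $t$.

On $\|U\|\le K_0$, the map $U\mapsto Q_t(1)$ is $CN^{-1/2}$-Lipschitz in the Hilbert–Schmidt norm. Extend it to all $U$ with the same constant. By Gaussian concentration, the extension deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2N^2}$. The preceding paragraph identifies this mean up to $o(1)$, uniformly in $t$.

Finally, both terms in the lemma are $C$-Lipschitz in $\|t\|_\infty$. A union bound over an $\varepsilon$-net of size $(C/\varepsilon)^M$ completes the proof. ∎

The expression in Lemma 1 is increasing in $S$ and equals $1$ at $S=\kappa^2/l^2$. By (S2), for each $\varepsilon>0$ there is thus $\varepsilon'>0$ such that, with high probability over $U$ and for all $t$,

$$
\mu(t)\ge\varepsilon\ \Rightarrow\ Q_t(1)\le1-\varepsilon',\qquad \mu(t)\le-\varepsilon\ \Rightarrow\ Q_t(1)\ge1+\varepsilon'. \tag{S5}
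$$

### 3. Recovery of the unstable window

Substituting $a=(w-1)(w+\kappa)/(\kappa w)$ into (5) gives

$$
\Delta=\frac{(w+\kappa)(\sigma^2w-\kappa w^2-l^2)}{\kappa l^2w}. \tag{S6}
$$

By (2), the quadratic factor has two distinct real roots. Both exceed $1$ because $\sigma^2<l^2$. At either root $w+\kappa=l\sqrt a$, so

$$
1=w-\frac{\kappa aw}{w+\kappa}=(l\sqrt a-\kappa)\Big(1-\frac{\kappa\sqrt a}{l}\Big)=\lambda_+(a).
$$

Hence $\Delta$ is positive on $(\alpha_-,\alpha_+)$ and negative outside $[\alpha_-,\alpha_+]$.

## B. Probability of suppressing the unstable eigenvalues

This section proves the estimate that allows a union bound over strengths. It assumes no lower bound on $\Sigma$, which may be singular or nearly so in our application.

**Proposition 2.** *For $K\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $H,\Sigma$ be deterministic real symmetric matrices satisfying (S1) and $Q(1)\ge1+\varepsilon$. Then, for $N\ge N_0(K,\varepsilon)$,*

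$$
\mathbb P\big(\|X\|<K,\ X\text{ has fewer than }cN\text{ eigenvalues in }\operatorname{Re}z\ge1+c\big)\le e^{-cN^2}.
$$

The event is open in $X$. Replacing $\Sigma$ by $\Sigma+x\mathbb 1$, enlarging $K$, and letting $x\downarrow0$, we may assume $\Sigma>0$. The spectrum is then almost surely simple.

We compare the characteristic polynomial with its root mean square

$$
f(z)=\big(\mathbb E|\det(z-X)|^2\big)^{1/2}.
$$

Han and Song [14] use such a comparison for matrices with a variance profile, with deviation bounds exponential in $N$ at a fixed point. To reach speed $N^2$, we make the comparison at the eigenvalues themselves and then interpolate. Sections B.1–B.3 prove the following statement.

**Lemma 3.** *Assume (S1) and $\Sigma>0$. Fix $\eta,\rho\in(0,1)$ and $R_0>0$. There is $c=c(K,\eta,\rho,R_0)>0$ such that, outside an event of probability $e^{-cN^2}$, the condition $\|X\|<K$ implies*

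$$
|z|f(z)\le e^{6\eta N}\prod_{i=1}^N\max\{|z-\lambda_i(X)|,\rho\}\qquad\text{for all }|z|\le R_0. \tag{S7}
$$

Below, $\gamma=1-1/N$, and $\delta>0$ is sufficiently small in terms of $K,\eta,\rho,R_0$.

### 1. Ensemble average

For a subspace $F\subset\mathbb R^N$, a subscript $F$ denotes compression to $F$. In an orthonormal basis, $X_F-H_F$ has independent $\mathcal N(0,\Sigma_F/N)$ columns. Put $p_F(z)=\det(z-X_F)$ and $f_F^2=\mathbb E|p_F|^2$. We omit the subscript when $F=\mathbb R^N$.

Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!/N^j$. Expanding $\det\big(\Sigma_F^{-1/2}(z-H_F)-G\big)$ in these minors and using Cauchy–Binet gives

$$
f_F(z)^2=\int_0^\infty e^{-s}P_F(z,s)\,ds,\qquad P_F(z,s)=\det\Big(|z-H_F|^2+\frac sN\Sigma_F\Big). \tag{S8}
$$

As a polynomial in $s$, $P_F$ has nonnegative coefficients and degree at most $N$. We need three consequences.

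*First,* $P_F(z,s)\le\gamma^{-N}P_F(z,\gamma s)\le4P_F(z,\gamma s)$. Writing $e^{-s}=e^{-s/N}e^{-\gamma s}$ in (S8), we obtain

$$
f_F(z)^2\le4N\sup_{s>0}e^{-s}P_F(z,s). \tag{S9}
$$

*Second,*

$$
f(z)\le e^{\eta N}f_F(z)\qquad\text{if }|z|\le K\text{ and }j=\operatorname{codim}F\le\delta N. \tag{S10}
$$

Indeed, the compression of $|z-H|^2$ exceeds $|z-H_F|^2$ by $(H^2)_F-H_F^2$. This matrix has rank at most $j$ and lies between $0$ and $K\Sigma_F$. Fischer's determinant inequality therefore gives

$$
P(z,s)\le\big[C(1+s/N)(1+KN/s)\big]^jP_F(z,s).
$$

Using $P(z,s)\le P(z,s+\eta N)$ and $(1+s/N)^j\le e^{\delta s}$, we find

$$
f(z)^2\le(C/\eta)^j\int_0^\infty e^{-(1-\delta)s}P_F(z,s+\eta N)\,ds\le(C/\eta)^j(1-\delta)^{-N-1}e^{\eta N}f_F(z)^2 .
$$

This implies (S10) for small $\delta$.

*Third,* suppose $|\tilde z|=|z|$ and $\operatorname{Re}\tilde z=\gamma\operatorname{Re}z$. Since $|z|^2\le2|z-H|^2+2H^2$,

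$$
|\tilde z-H|^2=\gamma|z-H|^2+\frac{|z|^2+H^2}N\le\Big(1+\frac1N\Big)|z-H|^2+\frac{3K}N\Sigma .
$$

Thus $P(\tilde z,s)\le eP(z,s+3K)$, and

$$
f(\tilde z)\le Cf(z). \tag{S11}
$$

### 2. Successive removal of eigenvalues

For a monic irreducible real polynomial $\varphi$, let $\lambda_\varphi$ be its root with $\operatorname{Im}\lambda_\varphi\ge0$. An irreducible factor of $p_F$ of degree $d\in\{1,2\}$ corresponds to a $d$-dimensional invariant subspace $E\subset F$ of $X_F$. We use the partial Schur change of variables of [15].

Let $\psi_E$ be the Gaussian density of the restriction $X_F|_E:E\to F$, and put $dm_d=\psi_E(Z)\,dE\,dZ$. Here $dE$ is Riemannian volume on the Grassmannian, and $Z$ ranges over operators on $E$ with irreducible characteristic polynomial. We denote the corresponding root by $\lambda$. For measurable $\chi\ge0$,

$$
\mathbb E\sum_{\varphi\mid p_F,\ \deg\varphi=d}\chi(\lambda_\varphi,p_F/\varphi)=\int\mathbb E\Big[\chi(\lambda,p_{F\ominus E})\,|p_{F\ominus E}(\lambda)|^d\Big]\,dm_d. \tag{S12}
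$$

This is the area formula for the condition that $E$ be invariant. The linearization of that condition is $A\mapsto X_{F\ominus E}A-AZ$, whose absolute determinant is $|p_{F\ominus E}(\lambda)|^d$. The expectation on the right is unconditional because $X_F|_E$ and $X_F|_{F\ominus E}$ are independent.

We claim that, if $\operatorname{codim}F+2\le\delta N$,

$$
\sum_{d=1}^2\int_{|\lambda|\le K}f(\lambda)^d\,dm_d\le e^{3\eta N}. \tag{S13}
$$

For $d=2$, taking $\chi=1$ in (S12) gives $\int f_{F\ominus E}(\lambda)^2dm_2\le N$. By (S10), this term of (S13) is at most $Ne^{2\eta N}$.

For $d=1$, let $n=\dim F$ and $A=N(\lambda-H_F)\Sigma_F^{-1}(\lambda-H_F)$. Restricting the Gaussian integral of $e^{-x^\top(A+s)x/2}$ to the unit ball shows that, for every $s>0$,

$$
\int_{|v|=1}e^{-v^\top Av/2}\,dv\le ne^{s/2}(2\pi)^{n/2}\det(A+s)^{-1/2}.
$$

Multiply by the normalization $(2\pi)^{-n/2}\det(\Sigma_F/N)^{-1/2}$. The $\lambda$-marginal of $m_1$ then has density at most $N\big(e^{-s}P_F(\lambda,s)\big)^{-1/2}$ for every $s$, hence at most $2N^{3/2}/f_F(\lambda)$ by (S9). By (S10), this term is at most $4KN^{3/2}e^{\eta N}$. This proves (S13).

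Now put $j=\lfloor\delta N/2\rfloor$ and

$$
\Phi=\sum_{(\varphi_1,\dots,\varphi_j)}\ \prod_{i=1}^j\left(\frac{f(\lambda_{\varphi_i})}{|p_i(\lambda_{\varphi_i})|}\right)^{\deg\varphi_i},\qquad p_i=\frac{p}{\varphi_1\cdots\varphi_i}.
$$

The sum runs over ordered tuples of distinct irreducible factors of $p$ whose roots have modulus at most $K$. Apply (S12) to the sum over $\varphi_1$. The first denominator cancels the Jacobian, leaving the same kind of sum, of length $j-1$, for an unconditioned compression. Iterating with (S13) gives $\mathbb E\Phi\le e^{3\eta Nj}$. By Markov's inequality, $\Phi\le e^{4\eta Nj}$ outside an event of probability $e^{-\eta Nj}$.

Assume this bound and $\|X\|<K$. Starting from $q=p$, repeatedly divide $q$ by any irreducible factor $\varphi$ that violates

$$
f(\lambda_\varphi)\le e^{4\eta N}\,|(q/\varphi)(\lambda_\varphi)|. \tag{S14}
$$

The procedure stops in fewer than $j$ steps, since otherwise one term of $\Phi$ would exceed $e^{4\eta Nj}$. We obtain a real monic divisor $q$ of $p$, of degree at least $(1-\delta)N$, all of whose irreducible factors satisfy (S14).

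### 3. Interpolation

We first move conjugate pairs away from the real axis. Form $\tilde q$ by replacing each quadratic factor $z^2-2xz+y$ of $q$ with $z^2-2\gamma xz+y$, leaving linear factors unchanged.

The resultant of two quadratic factors is $(y-y')^2+4(x-x')(xy'-x'y)>0$. The replacement multiplies it by at least $\gamma^2$. The resultant of a quadratic factor with $z-x'$ is $x'^2-2xx'+y>0$, which is multiplied by at least $\gamma$. Consequently $\tilde q$ has simple roots, and

$$
|(\tilde q/\tilde\varphi)(\lambda_{\tilde\varphi})|\ge\gamma^N|(q/\varphi)(\lambda_\varphi)|\ge\tfrac14|(q/\varphi)(\lambda_\varphi)|.
$$

Each root keeps its modulus and moves by $O(N^{-1/2})$. Each nonreal root $\zeta$ of $\tilde q$ has $|\operatorname{Im}\zeta|\ge|\zeta|/\sqrt N$. Combining these facts with (S11) and (S14), we find

$$
|\zeta|f(\zeta)\le e^{5\eta N}|\tilde q'(\zeta)|\qquad\text{at every root }\zeta\text{ of }\tilde q. \tag{S15}
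$$

Let $p^\sharp$ be the characteristic polynomial of an independent copy of $X$. For $R>2\max\{K,R_0\}$ and $|z|\le R_0$ with $\tilde q(z)\ne0$, the residue theorem gives

$$
\frac{zp^\sharp(z)}{\tilde q(z)}=\sum_\zeta\frac{\zeta p^\sharp(\zeta)}{\tilde q'(\zeta)(z-\zeta)}+\frac1{2\pi i}\oint_{|\xi|=R}\frac{\xi p^\sharp(\xi)\,d\xi}{\tilde q(\xi)(\xi-z)}.
$$

Take $L^2$ norms over the independent copy. On the contour, $f\le(R+C)^N$ by Hadamard's inequality and independence of the columns, while $|\tilde q|\ge(R-K)^{(1-\delta)N}$. Choosing first $R$ large and then $\delta$ small makes the norm of the integral at most $e^{\eta N}$. With (S15), this yields

$$
|z|f(z)\le e^{5\eta N}|\tilde q(z)|\Big(1+\sum_\zeta\frac1{|z-\zeta|}\Big)\le e^{5\eta N}\Big(1+\frac N\rho\Big)\prod_\zeta\max\{|z-\zeta|,\rho\}.
$$

The outer inequality extends to the roots by continuity. Moving the roots back costs a factor $e^{C\sqrt N/\rho}$, and restoring the deleted roots costs at most $\rho^{-\delta N}$. For small $\delta$ this proves Lemma 3. ∎

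### 4. Counting the unstable eigenvalues

We now prove Proposition 2. Choose $\rho\le1/16$, depending only on $K$ and $\varepsilon$, such that $Q(z)\ge1+\varepsilon/2$ on $|z-1|\le8\rho$. On this disk $\|\Xi\|^2\le4K$. Since $P$ increases in $s$, Eq. (S8) gives, for $x\ge0$,

$$
\frac{f(z)^2}{|\det(z-H)|^2}\ge e^{-xN}\det(1+x\Xi\Xi^*)\ge\exp\big[N(x\varepsilon/2-8K^2x^2)\big].
$$

Taking $x=\varepsilon/(32K^2)$, we obtain $f\ge e^{c_0N}|\det(z-H)|$ on the disk, for some $c_0>0$. Equation (S8) also gives $f\ge|\det(z-H)|$ everywhere.

Consider the circle of radius $R_1$ centered at $1+4\rho-R_1$. Take $R_1\ge K+2$ so large that the set $\{|z|\le K,\ \operatorname{Re}z<1+\rho\}$ lies inside it, at distance at least $\rho$. A fraction at least $\rho/R_1$ of the circle lies in $|z-1|\le8\rho$.

Apply Lemma 3 with $R_0=2R_1$ and $\eta=c_0\rho/(12R_1)$, and average the logarithm of (S7) over the circle. The average of $\log|z-\lambda|$ is at least $\log R_1$ for every $\lambda$, with equality when $\lambda$ is inside. The left side therefore averages to at least $N\log R_1+12\eta N$.

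On the right, each eigenvalue with real part below $1+\rho$ contributes exactly $\log R_1$. Every other eigenvalue contributes at most $\log(3R_1)$. Hence at least $6\eta N/\log3$ eigenvalues have real part at least $1+\rho$. ∎

## C. Confirmation of the stability criterion

This section proves Theorem 1.

### 1. Negative margin

Condition on $U$, and combine (S5) for $\varepsilon/2$ with Proposition 2 and a union bound. We obtain $c_1>0$ with the following property.

> $(\ast)$ Given a deterministic family of at most $e^{c_1N^2/2}$ vectors, with high probability every member with $\mu\le-\varepsilon/2$ has at least $c_1N$ eigenvalues in $\operatorname{Re}z\ge1+c_1$.

For small $c$, the family $\mathcal T^M$ qualifies. This proves the first assertion of (b).

For the second, round the coordinates of $t$ to multiples of $2^{-\lceil C_1N\rceil}$, obtaining $t'$. The margin changes by $o(1)$. By [16], the eigenvalues of any two $N\times N$ matrices $A,A'$ can be matched within distance

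$$
4(\|A\|+\|A'\|)^{1-1/N}\|A-A'\|^{1/N}.
$$

Since $\|J(t)-J(t')\|\le C\|t-t'\|_\infty$, this distance is at most $c_1/2$ when $C_1$ is large. If $t$ has at most $cN$ fractional coordinates, there are at most $3^M2^{\lceil C_1N\rceil cN}$ possible $t'$. For small $c$, property $(\ast)$ applies to them, proving (b).

For (c), round an arbitrary $t$ to a vector $t'$ on a grid of mesh $e^{-2cN}$. For small $c$, property $(\ast)$ shows that $W(t')$ has an eigenvalue $\xi$ with $|\xi|\ge1+(1-r)c_1$. If $\Gamma(t)<\infty$, the Neumann series gives

$$
\frac{\Gamma(t)}{|\xi|-1}\ge\|(\xi-W(t))^{-1}\|\ge\frac1{\|W(t)-W(t')\|}\ge C^{-1}e^{2cN}.
$$

Hence $\Gamma(t)\ge e^{cN}$.

### 2. The left edge

For (a), we must also exclude instability at the other end of $\mathbb D$. We first show that

$$
Q_t(-L)\le Q_{\mathbf 1}(-L). \tag{S16}
$$

By continuity we may assume that all $t_m>0$. Put $A=U^\top U$ and $B_t=(LT^{-1}-\kappa A)^{-1}$. Then $Q_t(-L)=\sigma^2N^{-1}\operatorname{Tr}AB_t^2$. Since $0<B_t\le B_{\mathbf 1}$, we can write $B_t=B_{\mathbf 1}^{1/2}DB_{\mathbf 1}^{1/2}$ with $0\le D\le1$.

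Work in an eigenbasis of $A$, with eigenvalues $x_i$, and put $y_i=(L-\kappa x_i)^{-1}$. We have $(x_iy_i-x_jy_j)(y_i-y_j)\ge0$ and $\sum_jD_{ij}^2\le1$. Thus

$$
\operatorname{Tr}AB_t^2=\sum_{ij}x_iy_iy_jD_{ij}^2\le\sum_{ij}x_iy_i^2D_{ij}^2\le\operatorname{Tr}AB_{\mathbf 1}^2,
$$

which is (S16).

For $t=\mathbf 1$, Eqs. (S3) and (S4) continue analytically to real $z<-\kappa(1+\sqrt\alpha)^2$. With $\omega=1/g$, they involve

$$
z=\omega-\frac{\alpha\kappa\omega}{\omega+\kappa},\qquad S_z=\frac{\alpha\kappa^2}{(\omega+\kappa)^2},
$$

on the branch $\omega<-\kappa(1+\sqrt\alpha)$. Both quantities increase with $\omega$ on this branch. At $\omega=-\kappa-l\sqrt\alpha$ they equal $\lambda_-(\alpha)$ and $\kappa^2/l^2$. Since $-L<\lambda_-(\alpha)$, we conclude that $\lim Q_{\mathbf 1}(-L)<1$.

The function $Q_t(z)$ is a nonnegative combination of terms $|z-x|^{-2}$ with $x\in[-\kappa K_0^2,0]$. On a circle concentric with $\mathbb D$ and lying outside it, $|z-x|^2$ is affine in $\operatorname{Re}z$. Thus $Q_t$ is convex in $\operatorname{Re}z$ there and is largest at a real point. It also decreases along both real rays leading away from $\mathbb D$. Together with (S5) and (S16), this shows that, with high probability over $U$,

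$$
\mu(t)\ge\varepsilon,\ z\notin\mathbb D\quad\Longrightarrow\quad Q_t(z)\le1-c,\quad\|(z-H)^{-1}\|\le C. \tag{S17}
$$

### 3. Positive margin

Fix $U$, $t$ and $z$ as in (S17). We use Theorem 2.1 of [17]. Let $\mathcal X=A_0+\sum_ig_iA_i$ be a self-adjoint $d\times d$ matrix, with independent standard Gaussians $g_i$. Form $\mathcal X_{\rm free}$ by replacing the $g_i$ with free standard semicircular elements. Put $v^2=\|\operatorname{Cov}\mathcal X\|$ and $s^2=\|\sum_{i\ge1}A_i^2\|$. Then, with probability at least $1-e^{-x^2}$, the spectrum of $\mathcal X$ lies within distance

$$
C\big(\sqrt{vs}\,(\log d)^{3/4}+vx\big)
$$

of the spectrum of $\mathcal X_{\rm free}$.

For the Hermitian dilation of $z-X$, we have $v=O(N^{-1/2})$ and $s=O(1)$. Taking $x=N^{1/4}$ makes the distance $o(1)$. It therefore suffices to bound the inverse of $(z-H)(1-\Xi G_{\rm free})$. The following is a finite-$N$ version of the spectral radius bound in [11].

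Realize $G_{\rm free}=\mathcal C+\mathcal D$ with $\mathcal C_{ij}=\ell_{ij}/\sqrt N$ and $\mathcal D_{ij}=\ell_{ij}^*/\sqrt N$. Here the $\ell_{ij}$ are free creation operators, satisfying $\ell_{ij}^*\ell_{i'j'}=\delta_{ii'}\delta_{jj'}$. For every scalar matrix $A$,

$$
\mathcal C^*A\,\mathcal C=\mathcal DA\mathcal D^*=\frac{\operatorname{Tr}A}{N}\mathbb 1,\qquad\mathcal DA\,\mathcal C=\frac{A^\top}N.
$$

Thus $\|\mathcal C\|=\|\mathcal D\|=1$ and $\|\Xi\mathcal C\|=\|\mathcal D\Xi\|=Q_t(z)^{1/2}$. In the expansion of $(\Xi G_{\rm free})^n$, every word containing $\mathcal D\Xi\mathcal C$ has norm at most $\|\Xi\|^n/N$. The remaining words are $(\Xi\mathcal C)^j(\Xi\mathcal D)^{n-j}$ for $0\le j\le n$. Therefore

$$
\|(\Xi G_{\rm free})^n\|\le(n+1)(1+\|\Xi\|)\,Q_t(z)^{(n-1)/2}+\frac{(2\|\Xi\|)^n}N\le\frac12
$$

for a suitable fixed $n$. The Neumann series gives the required bound on the inverse.

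Consequently $\|(z-J(t))^{-1}\|\le C$ with conditional probability at least $1-e^{-\sqrt N}$. Take a union bound over the given family of vectors and a sufficiently fine fixed net of $\{|z|\le2K\}\setminus\mathbb D$. For $|z|>2K$ the bound follows from $\|J(t)\|<K$.

The resolvent is thus uniformly bounded outside $\mathbb D$, and hence outside a slightly smaller concentric disk. Cauchy's formula gives $\|W(t)^n\|\le Ce^{-cn}$. This proves (a) and completes Theorem 1. ∎

## D. Solution of the scheduling problem

This section proves Theorem 3 and Eq. (7).

### 1. The largest compensation at a given width

For $0\le a\le\alpha$ and $0<b\le\alpha$, define

$$
I(a,b)=u\Big(1-\frac ub\Big),\qquad u=\min\{a,\,\alpha-a,\,b/2\}.
$$

Suppose $t$ has effective load $a$ and at most $bN$ fractional coordinates. Let $x$ and $y$ be the sums of $\theta_m/N$ and $(1-\theta_m)/N$ over those coordinates. Then $x\le a$, $y\le M/N-a$ and $x+y\le b$. Put $u'=\min\{x,y\}$. Concavity gives

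$$
\frac1N\sum_m\theta_m(1-\theta_m)\le\frac{xy}{x+y}\le u'\Big(1-\frac{u'}b\Big)\le I(a,b)+o(1), \tag{S18}
$$

where the quotient is zero if $x=y=0$.

For $a$ in the window, $\Delta(a)<I(a,\alpha)=a(\alpha-a)/\alpha$. Indeed, this inequality is equivalent to $la/(w+\kappa)<\sqrt\alpha$. Its left side equals $l(1-1/w)/\kappa$, increases with $a$, and is $\sqrt{\alpha_+}$ at $a=\alpha_+$.

For such $a$, the function $I(a,b)$ is continuous and strictly increasing in $b$. Solving $I(a,b)=\Delta(a)$ gives

$$
b=B(a):=\frac{h(a)^2}{h(a)-\Delta(a)}\in(0,\alpha).
$$

The function $B$ is continuous and tends to zero at both ends of the window. Hence the maximum in (6) is attained, and $0<b_*<\alpha$.

### 2. Below the threshold

If $b<b_*$, choose $a_0$ in the window with $I(a_0,b)<\Delta(a_0)$. Along any schedule, the effective load runs from $0$ to $M/N$. By the Lipschitz bound of Section A.2, it changes by $O(1/N)$ per step. Some state therefore has $a=a_0+O(1/N)$.

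If the width is at most $bN$, Eq. (S18) gives $\mu\le-\varepsilon$ at that state, with $\varepsilon>0$ independent of the schedule. Theorem 1(b) and (c) now give the assertions of Theorem 3(ii) about the gain and about restricted strengths. For the assertion about small $b$, fix $\varepsilon$ using the width $b_*N/2$. Then take $b\le\min\{b_*/2,c\}$ and use the second assertion of Theorem 1(b).

### 3. Above the threshold

It suffices to treat $b_*<b<\alpha$. By compactness, $I(a,b)-\Delta(a)\ge3\varepsilon$ on $[0,\alpha]$ for some $\varepsilon>0$. Choose a block of $\lfloor bN\rfloor$ indices, and let $\theta$ pass through three stages:

1. Raise its common value on the block from $0$ to $1/2$.
2. Switch the other coordinates from $0$ to $1$, one at a time.
3. Raise its common value on the block from $1/2$ to $1$.

Up to $o(1)$, the sum $N^{-1}\sum_m\theta_m(1-\theta_m)$ in these stages equals, respectively,

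$$
a(1-a/b),\qquad b/4,\qquad(\alpha-a)\big(1-(\alpha-a)/b\big).
$$

In each case this is $I(a,b)+o(1)$. Define the strengths by

$$
t_m=\frac{\theta_mw}{w+\kappa(1-\theta_m)},\qquad w=w(a).
$$

They satisfy (3) and (4), so $\mu\ge2\varepsilon$ throughout. They are nondecreasing, since this expression increases with both $\theta_m$ and $w$.

In the distance $N^{-1}\|\cdot\|_1$, this monotone path has length $M/N$ and jumps of size $O(1/N)$. Choose a bounded number of checkpoints on it, spaced by a small constant distance. Pass between consecutive checkpoints one coordinate at a time. Since $\mu$ is Lipschitz, the resulting schedule has $\mu\ge\varepsilon$ at all of its $O(N)$ states. Only coordinates in the block are ever fractional. Theorem 1(a) proves Theorem 3(i). ∎

### 4. Reduction for large final load

Suppose $\alpha\ge2\alpha_+$, so that $h(a)=\min\{2\Delta(a),a\}$ on the window. We always have $B\ge4\Delta$, with equality when $a\ge2\Delta(a)$.

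Where $a<2\Delta(a)$, we have $B(a)=\big(la/(w+\kappa)\big)^2$, which increases with $a$. Because $\Delta(\alpha_+)=0$, increasing $a$ leads to a first point $a'$ with $a'=2\Delta(a')$. Then $B(a)\le B(a')=4\Delta(a')$. Hence $b_*=4\max\Delta$, and (S6) gives Eq. (7). ∎
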